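\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\MA}{\mathcal{A}_\Phi}
\newcommand{\MB}{\mathcal{B}_\Phi}

\title{A Computational Maximal Domain Theorem for\\ Dynamic Pricing in Combinatorial Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller knows the buyers' valuations, but neither their arrival order nor how they break ties, and may update item prices between arrivals. Berger, Eden and Feldman [WINE'20] asked in which markets such a seller can guarantee optimal welfare. We show that just outside gross substitutes this question is $\PSPACE$-complete.

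Fix a valuation $v$. Consider the markets in which one buyer holds a direct sum of $v$ and unit-demand valuations, and all other buyers are unit-demand. If $v$ is gross substitutes, every such market admits an optimal dynamic pricing. For \emph{every} other rational-valued $v$, deciding whether it does is $\PSPACE$-complete.

A Walrasian equilibrium does not help. For every rational-valued $v$ that is not gross substitutes, the problem is $\PSPACE$-complete for markets consisting of one buyer with valuation $v$, two buyers with assignment valuations and unit-demand buyers, even if an equilibrium is given. With two single-minded buyers in place of $v$, and again an equilibrium given, it is $\PSPACE$-hard for every $\varepsilon>0$ to tell whether dynamic prices can guarantee all of the optimal welfare or at most a $1/m^{1-\varepsilon}$ fraction of it, where $m$ is the number of items. A single static price always guarantees a $1/(2m)$ fraction.
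\end{abstract}

\section{Introduction}

We study how hard it is to recognize the combinatorial markets that posted prices can coordinate. A market has $m$ indivisible items and $n$ buyers, and the seller knows the valuation $v_i$ of each buyer. The buyers come one at a time, in an order the seller does not know. Each takes a bundle of unsold items that maximizes her value minus its price, and settles ties as she pleases. The seller wants the final allocation to maximize social welfare.

If the seller could dictate the tie-breaking, Walrasian prices would achieve this whenever they exist. Their existence has a concise criterion: the configuration linear program must have an integral optimum \cite{BM97}. Without control over ties, Walrasian prices can fail \cite{CEFF16,HMRRV16}. Cohen-Addad, Eden, Feldman and Fiat \cite{CEFF16} therefore introduced \emph{dynamic pricing}, where item prices are reset after each departure, and proved that it attains optimal welfare for unit-demand buyers. We call a market \emph{resolvable} if some dynamic pricing guarantees optimal welfare in it.

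Berger, Eden and Feldman \cite{BEF20} asked which markets are resolvable. Their main negative result parallels the maximal domain theorem of Gul and Stacchetti \cite{GS99}.

\begin{theorem}[\cite{BEF20}]\label{thm:bef}
Every valuation that is not gross substitutes can be joined by unit-demand buyers to form a market that is not resolvable.
\end{theorem}

This theorem produces one bad market for each valuation. Many other markets outside gross substitutes are resolvable, and the classical criterion does not identify them: a Walrasian equilibrium is neither sufficient \cite{CEFF16} nor necessary \cite{BEF20}. This leaves the following question.
\begin{quote}
\textit{Is there a criterion that tells the resolvable markets from the others, at least among the markets that have a Walrasian equilibrium?}
\end{quote}

\subsection{Our Results and Techniques}

We show that there is no efficiently verifiable criterion unless $\mathsf{NP}=\PSPACE$, and that any one violation of gross substitutes is enough to cause this.

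The \emph{direct sum} of valuations on disjoint sets of items adds up their values. For a valuation $v$, a \emph{$v$-market} is a market in which one buyer's valuation is a direct sum of $v$ and any number of unit-demand valuations, and every other buyer is unit-demand. Our main result is a dichotomy.

\begin{theorem}\label{thm:main}
Fix a valuation $v$.
\begin{enumerate}
\item If $v$ is gross substitutes, then every $v$-market is resolvable.
\item If $v$ is rational-valued and not gross substitutes, then deciding whether a $v$-market is resolvable is $\PSPACE$-complete.
\end{enumerate}
\end{theorem}

The valuation $v$ can be very small. For example, let three items cover the sets $\{1\}$, $\{2\}$ and $\{1,2\}$, and let $v$ count the covered elements. This $v$ is not gross substitutes, so the problem is $\PSPACE$-complete already for coverage valuations. By contrast, an optimal allocation of a $v$-market is easy to find: try each of the constantly many bundles for $v$ and solve a matching problem.

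Next we consider markets with a Walrasian equilibrium, where the only obstacle is tie-breaking. The following theorem uses assignment (OXS) valuations, a standard subclass of gross substitutes.

\begin{theorem}\label{thm:we}
Fix a rational-valued valuation $v$ that is not gross substitutes. Deciding resolvability is $\PSPACE$-complete for markets consisting of one buyer with valuation $v$, two assignment buyers and unit-demand buyers, even if a Walrasian equilibrium is part of the input.
\end{theorem}

In both settings it is also $\PSPACE$-hard to compute the opening prices for a market that is promised to be resolvable (Corollary~\ref{cor:search}). Finally, when complements are allowed, settling for approximate optimality does not help.

\begin{theorem}\label{thm:gap}
Fix $\varepsilon>0$. For markets consisting of two single-minded buyers, two assignment buyers and unit-demand buyers, given with a Walrasian equilibrium, it is $\PSPACE$-hard to distinguish between the following cases:
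\begin{enumerate}
\item the market is resolvable;
\item no dynamic pricing guarantees more than a $1/m^{1-\varepsilon}$ fraction of the optimal welfare.
\end{enumerate}
\end{theorem}

The exponent is best possible (Remark~\ref{rem:tight}).

\subsubsection{Techniques: Positive Result.}
We slightly reward each unit-demand buyer for every purchase that is inconsistent with optimality, and take Walrasian prices of the perturbed market. In the original market these prices deter all such purchases by a positive margin. The margin is then spent on breaking the ties of the one remaining buyer.

\subsubsection{Techniques: Negative Results.}
We give each item a reference price, and call it \emph{cheap} when it is offered below that price. Cheapness spreads. If a buyer must be kept away from a cheap item, the seller has to make one of that buyer's acceptable items cheap as well. One low-value buyer starts this process. The valuation $v$ ends it: if cheapness reaches the items of $v$, then no prices are consistent with optimality. This end of the construction follows Gul and Stacchetti \cite{GS99} and its use in \cite{BEF20}.

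Between the two ends we place a network of gates that encodes a quantified Boolean formula. In a \emph{switch}, the arrival order determines which of two items becomes cheap. In a \emph{selector}, the seller determines it. The main difficulty is that the adversary controls the timing, whereas quantifiers must be played in order. We deal with this in two ways. First, each selector has an escape item, which disables the gate if the adversary acts too early, but which the seller can no longer use once cheapness has arrived. Second, the parts of the selectors that must stay in the market all belong to one buyer, whose departure leaves a resolvable market.

\medskip
\noindent\textbf{Open problems.}
We do not settle whether every gross-substitutes market is resolvable \cite{CEFF16}. Our hard instances have a buyer who takes many items, and we do not know the complexity when a fixed valuation $v$ faces only unit-demand buyers. We also do not know whether approximation within a constant factor is hard for submodular buyers.

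\subsection{Related Work}
Walrasian equilibria exist for gross substitutes \cite{KC82}; see \cite{Leme17} for a survey. The maximal domain theorem for equilibria is due to Gul and Stacchetti \cite{GS99}, with corrections in \cite{Yang17,BEF20}. Roughgarden and Talgam-Cohen \cite{RT15} derive non-existence of equilibria from complexity assumptions.

Work on optimal dynamic pricing has concentrated on existence. It covers unit-demand markets and gross-substitutes markets with a unique optimum \cite{CEFF16}, three multi-demand buyers \cite{BEF20}, bi-demand buyers who exhaust their caps in every optimum \cite{BBS21}, four multi-demand buyers and tri-demand markets \cite{PX22}, and certain pairs of matroid rank valuations \cite{BKK21}. We are not aware of earlier results on the complexity of deciding resolvability.

For approximate welfare, static item prices guarantee half of the optimum for XOS buyers \cite{FGL15}. With a single-minded buyer, stable item prices can lose a factor linear in $m$ \cite{FGL13}. That example has no Walrasian equilibrium, but it suggested the amplification in Section~\ref{sec:gap}. Papadimitriou, Pollner, Saberi and Wajc \cite{PPSW21} prove $\PSPACE$-hardness for online matching with random arrivals. In our model all the buyers and their valuations are known in advance.

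\section{Preliminaries}

Let $M$ be the set of items. Valuations $v_i:2^M\to\mathbb{R}_{\ge0}$ are monotone, with $v_i(\emptyset)=0$. A valuation defined on a subset of $M$ ignores the other items. We write $\OPT$ for the largest welfare $\sum_i v_i(T_i)$ of an allocation of disjoint bundles $T_i$. For prices $\p\in\mathbb{R}^M_{\ge0}$, let $p(T)=\sum_{a\in T}p_a$, and let $D_\p(v_i)$ be the family of bundles that maximize $v_i(T)-p(T)$. A \emph{Walrasian equilibrium} consists of prices and an allocation in which every buyer has a demanded bundle and every unsold item is free. Its allocation is optimal, and its prices form an equilibrium with every optimal allocation \cite{GS99}.

\medskip
\noindent\textbf{Dynamic Pricing.}
In each round a \emph{scheme} posts prices for the unsold items, as a function of the history. An adversary then chooses a remaining buyer and a bundle that she demands, and she leaves with it.

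\begin{definition}
A scheme is \emph{optimal} if the final welfare is $\OPT$ against every adversary. A market is \emph{resolvable} if it has an optimal scheme.
\end{definition}

A bundle is \emph{feasible} for a buyer if she receives it in some optimal allocation of the remaining market. Prices are \emph{safe} if every bundle demanded by a remaining buyer is feasible for her. A scheme is optimal exactly when its prices are safe in every reachable round. Safe prices are the one-round notion of \cite[Definition 2.1]{BEF20}. For a class of markets that is closed under departures, it is enough to find safe prices in each of its markets. For an individual market, the later rounds matter as well.

\medskip
\noindent\textbf{Valuation Classes.}
A valuation is \emph{unit-demand} if a bundle is worth as much as its best item. It is \emph{single-minded} if it has a fixed value on the supersets of one bundle and is zero elsewhere. An \emph{assignment} valuation is given by a list of unit-demand \emph{agents}; a bundle is worth the maximum value of a matching of its items to the agents. A valuation $v$ is \emph{gross substitutes} if, whenever $\p\le\p'$ and $C\in D_\p(v)$, some bundle in $D_{\p'}(v)$ contains $\{a\in C: p_a=p'_a\}$.

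Additive, unit-demand and assignment valuations are gross substitutes \cite{LLN06}, and the class is closed under direct sums and restrictions. Every gross-substitutes market has a Walrasian equilibrium \cite{KC82}, which can be computed in polynomial time from value queries (see \cite{Leme17}).

\section{Dynamic Pricing with One Gross-Substitutes Buyer}

Part 1 of Theorem~\ref{thm:main} is a special case of the next theorem, which our reduction also uses. The perturbation in its proof is in the spirit of the dual solutions of \cite{BBS21}.

\begin{theorem}\label{thm:pos}
Every market with one gross-substitutes buyer and any number of unit-demand buyers has an optimal scheme whose prices are all positive. For integer valuations, the prices can be computed in polynomial time from value queries.
\end{theorem}

\begin{proof}
The class is closed under departures, so it suffices to find positive safe prices. Let buyer $1$ be the gross-substitutes buyer. Choose an inclusion-minimal set of items on which $\OPT$ is attained, and price the other items so high that nobody demands them. We may thus assume that removing any item decreases $\OPT$. Then every optimal allocation uses all items and gives each unit-demand buyer at most one. Fix an optimal allocation $\mathbf{O}$.

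Let $\Delta>0$ be such that every suboptimal allocation has welfare at most $\OPT-\Delta$, and let $\eta=\Delta/(n+m+1)$. An \emph{option} is a bundle of at most one item. For $i\ne1$, define a unit-demand valuation $v'_i$ on options $T$ by
\[
v_i'(T)=v_i(T)+\eta\cdot\mathbf{1}[T\text{ is infeasible for }i]-\eta\cdot\mathbf{1}[\emptyset\text{ is infeasible for }i].
\]
These values are nonnegative: if $\emptyset$ is infeasible and $T$ is feasible, then $v_i(T)\ge\Delta$. Keep $v_1$, and add an additive buyer who values each item at $\eta$.

Consider an allocation of the new market that gives options to the unit-demand buyers. Up to a common constant, its welfare is its original welfare, plus $\eta$ for each infeasible option and for each item of the additive buyer. This bonus is zero if the original welfare is $\OPT$, and is always less than $\Delta$. Hence $\mathbf{O}$ is optimal in the new market, and it is supported by Walrasian prices $\p$ of that market.

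The additive buyer receives nothing, so $p_a\ge\eta$ for all $a$. For $i\ne1$, the option $O_i$ is demanded under $v_i'$, so under $v_i$ it is better than every infeasible option by at least $\eta$. Now lower the prices in $O_1$ by $\eta/3$ and raise all others by $\eta/3$. Buyer $1$ demands only $O_1$. The prices are still positive, so the other buyers demand only options, and infeasible options are still strictly worse. The new prices are therefore safe.

For integer valuations take $\Delta=1$. Every step then computes an optimal allocation or Walrasian prices in a gross-substitutes market.
\end{proof}

\section{A Computational Maximal Domain Theorem}\label{sec:hard}

In this section we prove part 2 of Theorem~\ref{thm:main}, and Theorem~\ref{thm:we}. Membership in $\PSPACE$ is shown in Appendix~\ref{app:member}. Throughout, $v$ is a fixed valuation on an item set $M_0$, and it is not gross substitutes.

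\subsection{Tools}

The first lemma is a form of the description of substitutes by changes in demand (compare \cite{BK19}). We need strictly positive prices, so we include a proof.

\begin{lemma}\label{lem:two}
There are positive prices $\pi$ on $M_0$ and bundles $A,B$ such that $D_\pi(v)=\{A,B\}$ and $|B\setminus A|\ge2$. If $v$ is rational-valued, $\pi$ can be taken rational.
\end{lemma}

\begin{proof}
Let $\p\le\p'$ and $C\in D_\p(v)$ violate gross substitutes, and let $R=\{a\in C:p_a=p'_a>0\}$. Free items can be added to any demanded bundle, so no bundle in $D_{\p'}(v)$ contains $R$.

Change $\p$ and $\p'$ in the same way: subtract a small amount on $R$, and then add a much smaller generic positive vector. Both vectors are now positive. Every bundle demanded at $\p$ contains $R$, and no bundle demanded at $\p'$ does. By genericity, all bundles have distinct utilities at every vector that takes each coordinate from $\p$ or from $\p'$.

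Move from $\p$ to $\p'$ one coordinate at a time. At some step, raising the price of an item $c\notin R$ changes the demand from a bundle $B\supseteq R$ to a bundle $A\not\supseteq R$. Throughout this step, $B$ is the unique best bundle containing $c$, and $A$ is the unique best bundle avoiding $c$. Let $\pi$ be the point at which they tie. The set $B\setminus A$ contains $c$ and an item of $R$.

Finally, the requirements on $\pi$ are linear equations and strict inequalities, with rational coefficients if $v$ is rational-valued.
\end{proof}

Fix such $\pi,A,B$ and an item $y\in B\setminus A$. Fix a rational $\gamma>0$ such that $\gamma\le\pi_a$ for all $a\in M_0$, and every bundle other than $A,B$ is worse than $A$ by at least $\gamma$ at prices $\pi$. We call $\pi_a$ the \emph{reference price} of $a$; items added later will have reference prices too. Given prices $\p$, write $q_a=p_a-\pi_a$. An item is \emph{cheap} if it is unsold and $q_a<0$. Since $A$ and $B$ tie at $\pi$,
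\begin{equation}\label{eq:trap}
\bigl(v(B)-p(B)\bigr)-\bigl(v(A)-p(A)\bigr)=q(A\setminus B)-q(B\setminus A).
\end{equation}

We use three kinds of unit-demand agents.
\begin{itemize}
\item A \emph{regular} agent has a set of \emph{own items} and a set of \emph{inputs}. It values each such item $a$ at $\pi_a+\gamma$, and all other items at $0$.
\item The \emph{source} values a single item $r$, at $\pi_r$.
\item For each $x\in A\setminus B$, a \emph{rival} values only $x$, at $\pi_x$.
\end{itemize}
The simplest use of these agents strengthens Theorem~\ref{thm:bef}, and shows how $v$ will be used.

\begin{lemma}\label{lem:warm}
There is a market on $M_0$, consisting of $v$ and unit-demand buyers, that has a Walrasian equilibrium but no safe prices.
\end{lemma}

\begin{proof}
Take the rivals and a source with $r=y$. For every $c\in M_0\setminus A$ other than $y$, add a regular agent with own item $c$ and input $y$. Give $A$ to $v$, give $y$ to the source, and give the regular agents their own items. With prices $\pi$ this is an equilibrium. So every optimal allocation sells all items and gives each buyer a bundle demanded at $\pi$.

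If $v$ received $B$, at most $|M_0\setminus A|-2$ suitable items would be left for the $|M_0\setminus A|-1$ regular agents. Hence $v$ receives $A$. The source must then take $y$ for all items to be sold, so the optimum is unique. Safe prices must therefore satisfy $q_y<0$, $q_c<q_y$ for each $c$ as above, and $q_x>0$ on $A\setminus B$. By \eqref{eq:trap}, $v$ then prefers $B$ to $A$, a contradiction.
\end{proof}

\begin{remark}
The positivity of $\pi$ matters. The construction in \cite[Section 4]{BEF20} has $|B\setminus A|=2$ and allows free items in $A\cap B$. If $v$ is single-minded on three items, the seller can withhold the item in $A\cap B$ and resolve that market. Lemma~\ref{lem:warm} proves Theorem~\ref{thm:bef} in this case too.
\end{remark}

\subsection{The Reduction}

We reduce from the $\PSPACE$-complete problem \cite{SM73} of deciding a formula
\[
\Phi=Q_1z_1\cdots Q_tz_t\;\varphi,\qquad Q_i\in\{\exists,\forall\},
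\]
where $\varphi$ is a conjunction of clauses with three literals each.

\medskip
\noindent\textbf{Gates.}
A \emph{gate} is a set of items together with the regular agents that own them. There are three types. In the table, $b$ ranges over $\{0,1\}$.
\begin{center}
\begin{tabular}{l|l|l|l|l}
Gate & Items & Agents & Own items & Inputs\\\hline
wire & $o$ & one agent & $o$ & any given set\\\hline
switch & $s,x_0,x_1$ & holder $\alpha$ & $s,x_0,x_1$ & $w$\\
 & & triggers $\beta_b$ & $s,x_b$ & none\\\hline
selector & $j,s_0,s_1,x_0,x_1$ & holders $\alpha_b$ & $s_b,x_b$ & $w_b$\\
 & & trigger $\beta$ & $j,s_0,s_1$ & $w_0$
\end{tabular}
\end{center}
We name a wire by its item. The items $x_0,x_1$ are the \emph{outputs} of their gate, and $j$ is the \emph{escape item}. Each of $w,w_0,w_1$ is a fresh wire, placed just before the gate and used by no other gate. To \emph{feed} a set of items into such a wire is to make them its inputs.

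\medskip
\noindent\textbf{The network.}
Start with $v$, the rivals, and a source with a new item $r$. Add gates in the following order.
\begin{enumerate}
\item For $i=1,\dots,t$, add a selector if $Q_i=\exists$ and a switch if $Q_i=\forall$. Its output $x_b$ stands for the statement $z_i=b$. Feed each of its input wires with both outputs of the previous variable's gate, or with $r$ if $i=1$.
\item For each clause, let $a_1,a_2,a_3$ be the outputs stating that its literals are false. Add a selector with $a_1$ fed into $w_0$ and $a_2$ into $w_1$. Add a second selector with both outputs of the first fed into $w_0$, and $a_3$ into $w_1$.
\item Add a wire $\omega_0$ whose inputs are all escape items and both outputs of the second selector of every clause. Add a wire $\omega_1$ with input $\omega_0$, and a wire $\omega_2$ with input $\omega_1$.
\item Add a wire with item $y$ and input $\omega_2$. For every other $c\in M_0\setminus A$, add a wire with item $c$ and input $y$.
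\end{enumerate}

\noindent\textbf{Two markets.}
We group the agents into buyers in two ways. Any agent not mentioned below is a unit-demand buyer by itself.
\begin{itemize}
\item In $\MA$, one \emph{large} buyer consists of $v$ and the holders of all selectors. These value pairwise disjoint sets of items, so $\MA$ is a $v$-market.
\item In $\MB$, every selector gets two more items $e_0,e_1$. For each $b$ it also gets two \emph{absorbers} of $e_b$. These are regular agents with own items $e_b,j,s_0,s_1,x_0,x_1$ and no inputs. The valuation $v$ is a buyer by itself, and there are two \emph{large} assignment buyers. Buyer $G_1$ consists of the holders of all selectors, one absorber of each $e_b$, and the agent of $\omega_1$. Buyer $G_2$ consists of the other absorbers and the agent of $\omega_2$.
\end{itemize}
In both markets, give the items outside $M_0$ positive reference prices that sum to less than $\gamma$. Choose them equal within each gate, and strictly increasing from gate to gate, with $\pi_r$ the smallest. The construction takes polynomial time.

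\medskip
\noindent\textbf{Optimal allocations.}
An \emph{assignment} gives $v$ a subset of $M_0$, and gives each agent at most one item that it values, using no item twice. The maximum value of an assignment is $\OPT$. An assignment is \emph{proper} if $v$ gets $A$, the source gets $r$, and each regular agent gets an own item.

\begin{lemma}\label{lem:opt}
In both markets, an assignment has value $\OPT$ if and only if it is proper. In $\MB$, a proper assignment and the prices $\pi$ form a Walrasian equilibrium.
\end{lemma}

\begin{proof}
A proper assignment exists. In a switch, give $s$ to $\alpha$ and $x_b$ to $\beta_b$. In a selector, give $j$ to $\beta$ and $s_b$ to $\alpha_b$, and in $\MB$ give $e_b$ and $x_b$ to the absorbers of $e_b$.

Suppose that an assignment serves $h$ regular agents, gives $T$ to $v$, and uses the set $U$ of items in all. Its value is
\[
\gamma h+\bigl(v(T)-\pi(T)\bigr)+\pi(U\cap M_0)+\pi(U\setminus M_0).
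\]
A proper assignment maximizes each of the first three terms. Each of them is either maximal or at least $\gamma$ below its maximum, while the last term is less than $\gamma$. So an optimal assignment serves all regular agents, has $T\in\{A,B\}$, and uses all of $M_0$.

The count in Lemma~\ref{lem:warm} rules out $T=B$. Only the $|M_0\setminus A|$ agents of step 4 value items of $M_0\setminus A$, so each takes one of these items. Hence the agent of $y$ takes $y$, and the others take their own items. Every other regular agent values its own items equally, and its inputs strictly less. The assignment is therefore optimal exactly when these agents get own items and the source gets $r$.

In $\MB$ every gate has as many agents as items, so a proper assignment sells everything. At prices $\pi$ it maximizes the utility of $v$ and of every agent, and hence of every buyer.
\end{proof}

A \emph{plan} for a buyer is an assignment of unsold items to her constituents, that is, to her agents and to $v$ if she holds it. A \emph{best plan} maximizes value minus price. The items of a best plan form a demanded bundle whose value is that of the plan. Every demanded bundle consists of the items of a best plan and possibly some free items.

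\subsection{False Formulas}

Fix an optimal scheme for $\MA$ or $\MB$. Consider plays in which each arriving buyer takes exactly the items of a best plan. By Lemma~\ref{lem:opt}, in every round of such a play:
\begin{equation}\label{eq:ext}
\text{every best plan, together with the earlier purchases, extends to a proper assignment.}
\end{equation}

\begin{lemma}\label{lem:spread}
Consider a round before which only triggers have left.
\begin{enumerate}
\item If a remaining regular agent has a cheap input, then every best plan of its buyer gives it a cheap own item. In particular, a wire with a cheap input is cheap.
\item The item $r$ is cheap, and no input of $\omega_0$ is cheap.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be a cheap input of the agent. By \eqref{eq:ext}, a best plan gives the agent an own item. It does not use $a$, because $a\notin A$ and no agent of the same buyer owns $a$. If the agent's item were not cheap, replacing it by $a$ would improve the plan. This proves part 1.

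By \eqref{eq:ext}, the source strictly prefers $r$ to nothing, and each rival strictly prefers nothing to its item. So $q_r<0$, and $q_x>0$ on $A\setminus B$. If an input of $\omega_0$ were cheap, part 1 would make $\omega_0,\omega_1,\omega_2,y$ and then all of $M_0\setminus A$ cheap. By \eqref{eq:trap}, $v$ would prefer $B$ to $A$, contradicting \eqref{eq:ext}.
\end{proof}

Say that a selector is \emph{locked at $b$} if its trigger has bought $s_b$. In a switch, a \emph{$b$-move} is a purchase of $s$ by $\beta_b$, or of $x_{1-b}$ by $\beta_{1-b}$.

\begin{lemma}\label{lem:gates}
Consider a round before which only triggers have left.
\begin{enumerate}
\item If the trigger of a selector remains and $w_0$ is cheap, the adversary can lock the selector in this round.
\item If a selector is locked at $b$ and $w_b$ is cheap, then $x_b$ is cheap.
\item Suppose that all purchases in a switch so far were $b$-moves, and that $w$ is cheap. Then either $x_b$ is cheap, or the adversary can make a $b$-move in this round.
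\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:spread}. In part 1, the trigger demands a cheap own item. It is not $j$, which is an input of $\omega_0$. In part 2, the only own item left for $\alpha_b$ is $x_b$.

For part 3, suppose that $x_b$ is not cheap. If $\beta_b$ had bought $s$, every proper extension would give $x_{1-b}$ to $\beta_{1-b}$ and $x_b$ to $\alpha$, so $x_b$ would be cheap. Thus $\beta_b$ remains and $s$ is unsold. The holder has a cheap own item, so $s$ or $x_{1-b}$ is cheap. If $s$ is cheap, then $\beta_b$ demands it. Otherwise $x_{1-b}$ is cheap, and hence unsold, so $\beta_{1-b}$ remains and demands it.
\end{proof}

\begin{lemma}\label{lem:false}
If $\Phi$ is false, then neither $\MA$ nor $\MB$ is resolvable.
\end{lemma}

\begin{proof}
Suppose that an optimal scheme exists, and fix a winning strategy for the universal player. In each round the adversary looks at the prices and scans the variable gates in order. Whenever the scan passes the gate of $z_i$, that variable has a value $b$ and the output $x_b$ is cheap. By Lemma~\ref{lem:spread}, the input wires of the gate being scanned are therefore cheap.
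\begin{itemize}
\item At an unlocked selector, the adversary locks it, which ends the round. At a selector locked at $b$, the variable has value $b$ and the scan passes.
\item At a switch, the variable has the value $b$ that the strategy prescribes for the earlier values. If $x_b$ is cheap, the scan passes. Otherwise the adversary makes a $b$-move, which ends the round.
\end{itemize}
Locks are permanent, so a value never changes once it is defined. Hence Lemma~\ref{lem:gates} justifies each step.

If the scan passes all variables, then their values falsify some clause, whose items $a_1,a_2,a_3$ are cheap. If the first selector of this clause is unlocked, the adversary locks it. Otherwise one of its outputs is cheap, so both input wires of the second selector are cheap. The second selector cannot be locked, since an input of $\omega_0$ would then be cheap. So the adversary locks it.

The adversary can thus send another trigger in every round. This is impossible, since there are finitely many triggers and the other buyers remain.
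\end{proof}

\subsection{True Formulas}

\begin{lemma}\label{lem:true}
If $\Phi$ is true, then $\MA$ and $\MB$ have optimal schemes whose prices are all positive.
\end{lemma}

\begin{proof}
Fix a winning strategy for the existential player. We first describe the scheme up to and including the round in which a large buyer first arrives.

\medskip
\noindent\emph{Marks.}
The seller \emph{marks} items and \emph{sets} gates, and never undoes either. Initially only $r$ is marked. Before each round, the seller processes the gates in order.
\begin{itemize}
\item A wire is marked if one of its inputs is marked.
\item A switch is set to $b$ if $\beta_b$ has bought $s$. Its output $x_b$ is marked if it is set to $b$ and $w$ is marked.
\item A selector is set as soon as $w_0$ or $w_1$ is marked. Its output $x_b$ is marked if it is set to $b$ and $w_b$ is marked.
\end{itemize}
It remains to say how a selector is set. When the selector of $z_i$ is to be set, exactly one output of each earlier variable is marked. These outputs give values to $z_1,\dots,z_{i-1}$, and the seller sets the selector as the strategy prescribes. A clause selector is set to some $b$ such that $w_{1-b}$ is marked. Thus it has a marked output only if both of its input wires are marked.

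The marked outputs of the variable gates describe a partial play of the winning strategy, so they falsify no clause. Escape items are never marked. Hence $\omega_0,\omega_1,\omega_2$ and the items of $M_0$ are never marked.

\medskip
\noindent\emph{Prices.}
The cheap items will be the following, as long as they are unsold: the marked items, the item $s$ of every switch, the items $s_0,s_1$ of every set selector, and all items $e_b$. List the items of each gate as follows, omitting those that are sold or do not exist.
\begin{center}
\begin{tabular}{l|l|l}
 & not set & set to $b$\\\hline
switch & $s,\ x_0,\ x_1$ & $x_b,\ x_{1-b}$\\
selector & $e_0,\ e_1,\ j,\ s_0,\ s_1,\ x_0,\ x_1$ & $e_0,\ e_1,\ s_b,\ s_{1-b},\ x_b,\ x_{1-b},\ j$
\end{tabular}
\end{center}
In each list the cheap items come first. Now order all unsold items outside $A$, with the cheap items before the others. Within each of these two groups, put later gates before earlier ones, treating $r$ as the earliest, and follow the lists inside a gate.

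Fix $0<\delta<\min\{\pi_r,\gamma/|M_0|\}$. Choose $q$ strictly increasing along this order, with values in $[-\delta,0)$ on the cheap items and in $[\delta/2,\delta]$ on the others. On $A$, let $q_a=\delta/(2|M_0|)$. Post the prices $\pi+q$, which are positive.

\medskip
\noindent\emph{Demands.}
The source demands only $r$, and the rivals demand only $\emptyset$. The valuation $v$ demands only $A$: the bundle $B$ is worse by \eqref{eq:trap}, and any other subset of $M_0$ is worse because $|M_0|\delta<\gamma$.

We claim, by induction on the rounds, that the unique favorite of each remaining regular agent is its first own item in the list of its gate. That item gives it positive utility. Inputs come from earlier gates, so it suffices to check that this item is cheap whenever an input is cheap. Note that every cheap input is marked.
\begin{itemize}
\item For a wire, this is the marking rule.
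\item In a switch, the first item sold is $s$. So a remaining holder either has the cheap item $s$ first, or the switch is set to $b$ and it has $x_b$ first. In the latter case $x_b$ is marked whenever $w$ is. The triggers have no inputs.
\item In a selector, only the trigger can have bought anything. It buys $j$ if the gate is not set, and $s_b$ if the gate is set to $b$. If an input wire is marked, the gate is set to some $b$. Then the trigger, if it remains, has the cheap item $s_b$ first, and $\alpha_{1-b}$ has the cheap item $s_{1-b}$ first. The holder $\alpha_b$ has the cheap item $s_b$ first if it is unsold. Otherwise it has $x_b$ first, which is marked whenever $w_b$ is. The absorbers have no inputs.
\end{itemize}
The agents of any one buyer have distinct favorites. So each buyer demands exactly one bundle, made up of the favorites of her constituents.

\medskip
\noindent\emph{Safety.}
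By Lemma~\ref{lem:opt}, it suffices to check that after each purchase, the remaining agents of every gate can still be given own items. For wires this is clear. In a switch, if $\alpha$ buys $s$, each $\beta_b$ is left with $x_b$. If $\beta_b$ buys $s$, then $\alpha$ takes $x_b$ and $\beta_{1-b}$ takes $x_{1-b}$. In both cases these are their favorites from then on.

In a selector, if the trigger or $G_2$ buys, then $x_0,x_1$ are left for the holders. If a large buyer buys while the trigger remains, then $j$ is left for the trigger. In $\MB$, the absorbers of the first large buyer to arrive take $e_0,e_1$. The other two absorbers can take the two items of $\{j,s_0,s_1,x_0,x_1\}$ that the trigger and the holders do not use. So the prices are safe.

\medskip
\noindent\emph{After a large buyer leaves.}
In $\MA$ only unit-demand buyers remain, and Theorem~\ref{thm:pos} applies.

In $\MB$, either $\omega_1$ or $\omega_2$ has now been sold. Split the unsold items into those in $M_0\cup\{\omega_2\}$ and the rest. No remaining agent values items in both parts. So utilities and welfare are additive across the parts, and they can be priced separately. On the first part, keep the current prices. There $v$ and the agents have disjoint favorites, which agree with every proper assignment. The second part has one assignment buyer, and all other valuations on it are unit-demand or zero. Theorem~\ref{thm:pos} applies to it.
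\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:we}]
Part 1 of Theorem~\ref{thm:main} follows from Theorem~\ref{thm:pos}. By Lemmas~\ref{lem:false} and~\ref{lem:true}, each of $\MA$ and $\MB$ is resolvable if and only if $\Phi$ is true. The market $\MA$ is a $v$-market. The market $\MB$ has the form required in Theorem~\ref{thm:we}, and Lemma~\ref{lem:opt} gives its equilibrium explicitly. Membership in $\PSPACE$ is Lemma~\ref{lem:member}.
\end{proof}

\begin{corollary}\label{cor:search}
For the markets of Theorem~\ref{thm:main}(2), and for those of Theorem~\ref{thm:we}, it is $\PSPACE$-hard to compute the first price vector of an optimal scheme, even under the promise that such a scheme exists.
\end{corollary}

\begin{proof}
Given a quantified formula $\Psi$, the formula $\Phi=\exists z_1\,[(z_1\wedge\Psi)\vee(\neg z_1\wedge\neg\Psi)]$ is true. Bring it to the form used above, keeping $z_1$ first and preserving its truth for each value of $z_1$. The resulting market is resolvable. At the first prices of any optimal scheme, the trigger of $z_1$ demands some $s_b$, by Lemma~\ref{lem:gates}. If $\Phi$ were false with $z_1=b$, the adversary could lock the gate at $b$ and continue as in Lemma~\ref{lem:false}. Hence $b$ is the truth value of $\Psi$.
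\end{proof}

\section{Hardness of Approximation}\label{sec:gap}

In $\MB$, a mistake by the seller leaves some agent without an item. We now arrange that such an agent breaks up a bundle that carries almost all of the welfare.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $v$ be single-minded on two items, with value $2$. We may take $\pi=(1,1)$, $A=\emptyset$, $B=M_0$ and $\gamma=1$. There are no rivals, so $\MB$ has the same number $L$ of agents and of items.

Let $k=(4L+4)^{\lceil1/\varepsilon\rceil}$. Add a set $Z$ of $k$ new items, and let every agent, including the source, value each of them at $1$. Add a single-minded \emph{collector} who values $Z$ at $k$. The equilibrium of $\MB$ extends to this market: price each item of $Z$ at $1$ and give $Z$ to the collector. In particular, the optimal welfare is $k$ plus that of $\MB$.

Suppose that $\Phi$ is true. Run the scheme of Lemma~\ref{lem:true} on the old items. In each round, a plan on the old items that leaves an agent unserved is strictly worse than a best plan, by Lemma~\ref{lem:opt}. So if the items of $Z$ are priced just below $1$, no old buyer demands any of them. The collector demands only $Z$, since all prices are positive. This scheme is optimal.

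Conversely, suppose that some scheme always gives all of $Z$ to the collector. Consider the plays in which she arrives last. In every round she could arrive next, so $p(Z)<k$, and some item of $Z$ costs less than $1$. No other buyer demands a bundle that meets $Z$. So the demands of the other buyers are the same as in $\MB$, and the prices of the old items define a scheme for $\MB$. Moreover, every best plan serves all agents of its buyer, since an unserved agent would gain by taking an item of $Z$.

Hence this scheme for $\MB$ always serves all $L$ agents, and they use all $L$ items. The source holds $r$. By induction along the gates, every regular agent holds an own item, because the items of earlier gates are taken by the agents of those gates. The assignment is proper, so $\MB$ is resolvable, and $\Phi$ is true by Lemma~\ref{lem:false}.

If $\Phi$ is false, every scheme therefore has a play in which the collector gets no value. Each agent contributes at most $2$, and so does $v$. Since $k\le m=L+k\le2k$, the fraction of the optimal welfare obtained in this play is at most
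\[
\frac{2L+2}{k}\le\frac{k^{\varepsilon}}{2k}\le\frac{1}{m^{1-\varepsilon}}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:tight}
In any market with $\OPT>0$, price every item at $\OPT/(2m)$. Some buyer has positive utility for her bundle in an optimal allocation, so at least one item is sold. The welfare is at least the revenue, and hence at least $\OPT/(2m)$.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{BK19} E.~Baldwin and P.~Klemperer. Understanding preferences: ``demand types'', and the existence of equilibrium with indivisibilities. \emph{Econometrica}, 2019.
\bibitem{BBS21} K.~B\'erczi, E.~R. B\'erczi-Kov\'acs and E.~Sz\"ogi. A dual approach for dynamic pricing in multi-demand markets. arXiv:2107.05131.
\bibitem{BKK21} K.~B\'erczi, N.~Kakimura and Y.~Kobayashi. Market pricing for matroid rank valuations. \emph{SIAM J. Discrete Math.}, 2021.
\bibitem{BEF20} B.~Berger, A.~Eden and M.~Feldman. On the power and limits of dynamic pricing in combinatorial markets. \emph{WINE}, 2020. arXiv:2002.06863.
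\bibitem{BM97} S.~Bikhchandani and J.~W. Mamer. Competitive equilibrium in an exchange economy with indivisibilities. \emph{J. Econ. Theory}, 1997.
\bibitem{CEFF16} V.~Cohen-Addad, A.~Eden, M.~Feldman and A.~Fiat. The invisible hand of dynamic market pricing. \emph{EC}, 2016.
\bibitem{FGL13} M.~Feldman, N.~Gravin and B.~Lucier. Combinatorial Walrasian equilibrium. \emph{STOC}, 2013.
\bibitem{FGL15} M.~Feldman, N.~Gravin and B.~Lucier. Combinatorial auctions via posted prices. \emph{SODA}, 2015.
\bibitem{GS99} F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{J. Econ. Theory}, 1999.
\bibitem{HMRRV16} J.~Hsu, J.~Morgenstern, R.~Rogers, A.~Roth and R.~Vohra. Do prices coordinate markets? \emph{STOC}, 2016.
\bibitem{KC82} A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 1982.
\bibitem{LLN06} B.~Lehmann, D.~Lehmann and N.~Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games Econ. Behav.}, 2006.
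\bibitem{Leme17} R.~Paes Leme. Gross substitutability: an algorithmic survey. \emph{Games Econ. Behav.}, 2017.
\bibitem{PPSW21} C.~Papadimitriou, T.~Pollner, A.~Saberi and D.~Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. \emph{EC}, 2021.
\bibitem{PX22} K.~Pashkovich and X.~Xie. A two-step approach to optimal dynamic pricing in multi-demand combinatorial markets. arXiv:2201.12869.
\bibitem{RT15} T.~Roughgarden and I.~Talgam-Cohen. Why prices need algorithms. \emph{EC}, 2015.
\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.
\bibitem{SM73} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. \emph{STOC}, 1973.
\bibitem{Yang17} Y.-Y. Yang. On the maximal domain theorem: a corrigendum to ``Walrasian equilibrium with gross substitutes''. \emph{J. Econ. Theory}, 2017.
\end{thebibliography}

\appendix
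\section{Missing Proof from Section~\ref{sec:hard}}\label{app:member}

\begin{lemma}\label{lem:member}
Resolvability is in $\PSPACE$ for rational-valued valuations that can be evaluated in polynomial time.
\end{lemma}

\begin{proof}
A market with no buyers is resolvable. Any other market is resolvable if and only if it has safe prices such that every demanded purchase leaves a resolvable market. This condition depends on the prices only through the families $D_\p(v_i)$.

The nonnegative prices that induce given families are described by equations and strict inequalities comparing $p(S)-p(T)$ with $v_i(S)-v_i(T)$. Each constraint has polynomial bit length. Introduce a common slack, at most $1$, in the strict inequalities, and maximize it. The resulting linear program has an optimal solution whose bit length is polynomial in the number of variables and the length of one constraint \cite[Section 10.2]{Sch86}. So it suffices to consider prices of polynomial bit length.

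The algorithm enumerates these prices, the buyers and the bundles. It tests demand and feasibility by exhaustive search, and recurses on the remaining market. Each level uses polynomial space, and the depth is $n$.
\end{proof}

\end{document}
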